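\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{tikz}
\bibpunct{(}{)}{;}{a}{,}{,}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\task}{\textsc{Sparse-Learn}}

\title{Learning Sparse Causal Models is NP-hard\\ Unless Tests Condition on Almost Everything}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Claassen, Mooij and Heskes showed that a causal model with latent variables and bounded node degree can be learned in polynomial time from an independence oracle. Their oracle accepts conditioning sets of any size. We prove that this is essential. For faithful models of degree nine, learning is NP-hard as soon as every conditioning set must leave out $N^{\varepsilon}$ of the $N$ variables, whereas leaving out $N^{o(1)}$ allows subexponential time. Under randomized reductions, hardness persists when tests with at most four conditioning variables already determine the sparse model, and when the learner receives the marginal distributions themselves. If $\varepsilon N$ variables must be left out, it is NP-hard to find any matching model with $o(N^2)$ edges. Deciding whether low-order tests imply a given bidirected edge is coNP-complete.
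\end{abstract}

\section{Preliminaries}
We fix notation, collect the graphical tools, and state the learning task. The main results are Theorems \ref{thmMain}--\ref{thmUpper} in \S\ref{secMain}.

\subsection{Graphs and separation}
Terminology follows \citet{RS02}. If $X \to Y$ then $X$ is a \textit{parent} of $Y$, and if $X \bi Y$ then the two are \textit{spouses}. We write $Pa$, $Adj$, $An$ and $Ant$ for parents, adjacent nodes, ancestors and anterior nodes. Each node is its own ancestor, and its other ancestors are \textit{proper}. An ancestral graph is \textit{directed} if it has no undirected edges. For such graphs, being ancestral means that there is no directed cycle and that no node has a spouse among its ancestors.

An inner node of a path is a \textit{collider} if both of its edges on the path have an arrowhead at it. A path is \textit{m-connecting} given $\bfZ$ if its colliders are in $An(\bfZ)$ and its noncolliders are outside $\bfZ$. If there is no such path between $X,Y \notin \bfZ$, then $\bfZ$ \textit{separates} them. A separating set is \textit{minimal} if no proper subset separates. An ancestral graph is \textit{maximal} (a MAG) if all nonadjacent pairs are separable. MAGs with the same separations are \textit{Markov equivalent}, and their class is represented by a PAG. A distribution is \textit{faithful} to a graph if its conditional independences are exactly the separations.

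A \textit{walk} may repeat nodes and edges. It is \textit{open} given $\bfZ$ if each inner occurrence of a node is a collider precisely when that node is in $\bfZ$. In a directed ancestral graph, distinct nodes $X,Y \notin \bfZ$ are m-connected iff an open walk joins them \citep{Koster02}.

\subsection{Properties of ancestral graphs}
Tests reveal anterior relations through two standard rules.

\begin{lem}\label{lemRules}
In an ancestral graph, let $\bfZ$ separate $X$ and $Y$.
\begin{enumerate}
\item[(1)] If $\bfZ \cup \{W\}$ does not separate them, then $W \notin Ant(\{X,Y\} \cup \bfZ)$.
\item[(2)] If $\bfZ$ is minimal, then $\bfZ \subseteq Ant(\{X,Y\})$.
\end{enumerate}
\end{lem}
\begin{proof}
These are rules (1) and (3) in Lemma 2 of \citet{CMH14}.
\end{proof}

Some paths behave like a bidirected edge. The argument is the usual one for inducing paths. The idea of adding an edge between nodes that small sets cannot separate appears in \citet{Spirtes01} and \citet{Kocaoglu23}.

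\begin{lem}\label{lemBridge}
In a directed ancestral graph, let $\pi$ be a path between $X$ and $Y$ with arrowheads at both ends and all nodes in $An(\{X,Y\})$. Let $\bfZ$ contain no noncollider of $\pi$ (it may contain $X$ or $Y$). Then some walk between $X$ and $Y$ with arrowheads at both ends is open given $\bfZ$.
\end{lem}
\begin{proof}
Call a collider of $\pi$ \textit{bad} if it is not in $An(\bfZ)$. A bad collider has a directed path to $X$ or to $Y$, and this path avoids $\bfZ$. Traverse $\pi$ from $X$. If some bad collider is an ancestor of $X$, take the last one, and replace the part of $\pi$ before it by its directed path to $X$. If a bad collider remains, take the first one. It is an ancestor of $Y$, and we replace the part after it by its directed path to $Y$.

The resulting walk has arrowheads at both ends, no noncollider in $\bfZ$, and all colliders in $An(\bfZ)$. At each collider outside $\bfZ$, insert a detour along a shortest directed path to $\bfZ$ and back. The walk is now open.
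\end{proof}

\begin{dfn}
Two nodes \textbf{cross} if each has a spouse among the proper ancestors of the other.
\end{dfn}
This is part of the pattern that \citet[Lemma 12]{CMH14} found at \textit{D-sep links}: nonadjacent pairs $X,Y$ of a MAG that no subset of $Adj(\{X,Y\})$ separates. Only crossing pairs can need large separating sets.

\begin{lem}\label{lemSep}
Let $X$ and $Y$ be nonadjacent in a directed ancestral graph.
\begin{enumerate}
\item[(1)] If they do not cross, then $Pa(X)$ or $Pa(Y)$ separates them.
\item[(2)] If neither is an ancestor of the other, then they are separable iff no bidirected path within $An(\{X,Y\})$ joins them.
\end{enumerate}
\end{lem}
\begin{proof}
A path that m-connects $X$ and $Y$ given a subset of $An(\{X,Y\})$ stays within $An(\{X,Y\})$ \citep[Lemma 3.13]{RS02}.

(1) If one node is an ancestor of the other, name them so that $Y \in An(X)$. Otherwise name them so that $X$ has no spouse in $An(Y)$. In both cases $An(\{X,Y\})$ contains no child or spouse of $X$. An m-connecting path given $Pa(X)$ would therefore leave $X$ through a parent, which blocks it.

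(2) A bidirected path has no noncolliders, so by Lemma \ref{lemBridge} it rules out every separating set. Conversely, suppose that a path m-connects the pair given $An(\{X,Y\}) \setminus \{X,Y\}$. All its inner nodes are colliders. It does not start with an edge out of $X$, since $X$ has no child in $An(\{X,Y\})$, and likewise for $Y$. Hence it is bidirected.
\end{proof}

We also need a special case of the mark changes of \citet{ZS05}.

\begin{lem}\label{lemSwitch}
Let two directed ancestral graphs differ only in that one has $W \to A$ and the other has $W \bi A$. Suppose that all other edges at $W$ are bidirected and lead to spouses of $A$. Then the graphs have the same separations.
\end{lem}
\begin{proof}
Take a shortest open walk between two given nodes in either graph. Suppose that it contains a segment $\langle P,W,A \rangle$, in either direction. This segment has arrowheads at both ends. If $P \ne A$, replace it by $P \bi A$. If $P = A$, delete it. The merged occurrence of $A$ is then an end of the walk, or has the same collider status as the two occurrences it replaces. Both changes give a shorter open walk, a contradiction.

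So the walk uses the edge between $W$ and $A$ only where $W$ is an end of the walk. The mark at $W$ is irrelevant there, and the walk is open in both graphs.
\end{proof}

For the upper bound we use the two results behind the FCI+ algorithm.

\begin{lem}\label{lemHie}
The following hold in any MAG.
\begin{enumerate}
\item[(1)] Each nonempty family of \textit{D}-sep links has a member $\{X,Y\}$ such that $Ant(\{X,Y\})$ contains no other member.
\item[(2)] Let $\{X,Y\}$ be a \textit{D}-sep link, and store one minimal separating set for every other nonadjacent pair in $Ant(\{X,Y\})$. Start from $X$, $Y$ and $Adj(\{X,Y\}) \cap Ant(\{X,Y\})$, and repeatedly add the stored sets of pairs already present. The resulting \textit{hierarchy}, with $X$ and $Y$ removed, separates $X$ and $Y$.
\end{enumerate}
\end{lem}
\begin{proof}
These are Lemmas 14 and 7 of \citet{CMH14}.
\end{proof}

\subsection{Learning from tests of limited order}
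The \textit{order} of a test is the size of its conditioning set. Two graphs are \textit{$r$-equivalent} if they agree on all tests of order at most $r$. The \textit{degree} of a graph is its largest node degree.

\begin{dfn}
For a constant $k$, the task \task{} is as follows. We are given an independence oracle for a distribution over $N$ variables that is faithful to a MAG $\M$ of degree at most $k$. We must return the skeleton of some MAG of degree at most $k$ that is $4$-equivalent to $\M$.
\end{dfn}
In words: any sparse explanation of the low-order tests is accepted. This asks for less than the PAG of $\M$. Exhaustive search solves it from the $O(N^6)$ tests of order at most four, so any remaining difficulty is computational.

Finding a minimal Bayesian network is NP-hard \citep{Bouckaert94,CHM04}. \citet{CMH13,CMH14} showed that faithful sparse MAGs escape this: FCI+ finds the PAG in polynomial time with $O(N^{2(k+2)})$ tests, and so solves \task. Its tests have unbounded order, whereas without latent and selection variables the PC algorithm needs only order $k$ \citep{SGS00}.

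Tests of high order have little power, and much work aims to avoid them. Anytime FCI \citep{Spirtes01}, RFCI \citep{Colombo12} and ICD \citep{Rohekar21} remain sound when such tests are skipped, but may keep edges that are absent from $\M$. \citet{WL20} and \citet{Kocaoglu23} describe what low-order tests say about a DAG. For local independence graphs, bounding the order is a way around computational hardness \citep{Mogensen23}. We show that for sparse MAGs it creates hardness.

The lower bounds of \citet{Akbari21} and \citet{Mones26} count tests, and the NP-hardness result of \citet{WZ26} concerns background knowledge in graphs of unbounded degree. Neither kind of result applies to \task.

\section{Nested \textit{D}-sep links}
Our graphs have three levels of \textit{D}-sep links, each lying among the ancestors of the next. The first level hides certain edge marks. At the second level these marks decide which bidirected edges can be omitted, and this simulates Boolean gates. The third level must be filled with edges unless the gates agree.

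\begin{dfn}
A \textbf{monotone system} $\E$ is a list of equations $z_0 = z_1 \vee z_2$ (\textit{type} $1$) and $z_0 = z_1 \wedge z_2$ (\textit{type} $0$). The three symbols in an equation are distinct, and each is a Boolean variable or one of the constants $0,1$.
\end{dfn}
An equation of type $h$ thus says that $z_0 = h$ iff $z_1 = h$ or $z_2 = h$.

\begin{lem}\label{lemSat}
A formula with $n$ variables and $c$ clauses of at most three literals can be turned in polynomial time into a monotone system with $2n+2c$ equations and the same number of solutions.
\end{lem}
\begin{proof}
For each variable $x$ introduce $\bar{x}$, with equations $1 = x \vee \bar{x}$ and $0 = x \wedge \bar{x}$. Write each clause as $l_1 \vee l_2 \vee l_3$, removing repeated literals and padding at the end with $0$. Add $y = l_1 \vee l_2$ and $1 = y \vee l_3$, for a new variable $y$. The original variables determine all the new ones.
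\end{proof}

\subsection{Constructing the graphs}
Fix a monotone system $\E$ with $g \ge 1$ equations, and integers $k \ge 3$, $\ell \ge 1$ and $m > 2(g+\ell)$. We first list the nodes and the \textit{fixed edges}.

\medskip\noindent\textit{Ladder.} Take nodes $L_1,\dots,L_m$ with edges $L_i \bi L_{i+2}$ and $L_i \to L_{i+3}$. For $b \in \{0,1\}$, \textit{rail} $b$ is the bidirected path of the $L_i$ with $i \equiv b \pmod 2$. The nodes $L_1,\dots,L_{m-3}$ are the \textit{keys}. Each key has a child on the opposite rail. To \textit{attach} a node to a rail is to make it a spouse of one node of that rail. Each ladder node is used for at most one attachment.

\medskip\noindent\textit{Gates.} An equation of type $h$ with symbols $z_0,z_1,z_2$ gets its own nodes $A,R,S,T$, \textit{switches} $W_1,W_2$, and \textit{ports} $Q_0,Q_1,Q_2$. Port $Q_j$ carries the symbol $z_j$. Attach $S$ to rail $h$ and $T$ to rail $1-h$. For $i \in \{1,2\}$ and $j \in \{0,1,2\}$ add
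\[
R \bi S \to A, \qquad A \bi T \to R, \qquad R \to Q_j, \qquad R \bi W_i, \qquad Q_0 \bi W_i \bi Q_i .
\]

\noindent\textit{Alarm.} For $i = 1,\dots,\ell$ take new nodes with $X_i \bi U_i$ and $Y_i \bi V_i$. Attach each $U_i$ to rail $0$ and each $V_i$ to rail $1$.

\medskip\noindent\textit{Wires.} For each symbol, link the ports that carry it into a bidirected path. The path for the constant $0$ starts at $U_1$, and the path for the constant $1$ starts at $V_1$.

\medskip\noindent\textit{Funnels.} A funnel from a set $\mathbf{B}$ to a set $\mathbf{B}'$ is a directed path of $|\mathbf{B}|+|\mathbf{B}'|$ new nodes. The members of $\mathbf{B}$ point into its first $|\mathbf{B}|$ nodes, one each. Its other nodes point into the members of $\mathbf{B}'$, one each. We add three funnels:
\begin{itemize}
\item from $\{L_{m-2},L_{m-1},L_m\}$ to the set of all nodes $R$;
\item from the set of all nodes $A$, all ports and all $V_i$ to $\{X_1,\dots,X_\ell\}$;
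\item from $\{U_1,\dots,U_\ell\}$ to $\{Y_1,\dots,Y_\ell\}$.
\end{itemize}

\noindent\textit{Pins.} A pin of a node is a new spouse that has no other edge. Each $X_i$ gets $k-2$ pins. The switches and $L_3,\dots,L_m$ get none. Every other node listed so far gets one.

\medskip
The total number of nodes is
\begin{equation}\label{eqN}
N = m + 26g + (k+13)\ell + 8 .
\end{equation}

\begin{dfn}
The \textbf{optional pairs} are $\{A,R\}$ and the three pairs $\{A,Q_j\}$ in each gate, together with the $\ell^2$ \textbf{alarm pairs} $\{X_i,Y_j\}$. A \textbf{configuration} consists of
\begin{enumerate}
\item all fixed edges,
\item for each switch, a \textit{switch edge} $W_i \to A$ (the switch is \textit{on}) or $W_i \bi A$ (it is \textit{off}),
\item bidirected edges on some of the optional pairs, which are then called \textit{joined}.
\end{enumerate}
It is \textbf{valid} if in every gate each port is joined to $A$ or is adjacent to a switch that is on. We write $\C$ for the configuration with all switches on and all optional pairs joined.
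\end{dfn}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth, v/.style={circle,draw,inner sep=1pt,minimum size=6mm}]
\node (a) at (0,3.1) {rail $h$};
\node (b) at (4,3.1) {rail $1-h$};
\node[v] (S) at (0,2) {$S$};      \node[v] (T) at (4,2) {$T$};
\node[v] (R) at (0,0.8) {$R$};    \node[v] (A) at (4,0.8) {$A$};
\node[v] (Q1) at (-0.2,-0.5) {$Q_1$};
\node[v] (Q0) at (-0.2,-1.3) {$Q_0$};
\node[v] (Q2) at (-0.2,-2.1) {$Q_2$};
\node[v] (W1) at (2,-0.5) {$W_1$}; \node[v] (W2) at (2,-1.8) {$W_2$};
\foreach \p/\q in {a/S,b/T,S/R,T/A,R/W1,R/W2,Q1/W1,Q0/W1,Q0/W2,Q2/W2} \draw[<->] (\p)--(\q);
\foreach \p/\q in {S/A,T/R,R/Q1} \draw[->] (\p)--(\q);
\draw[->] (R) to[bend right=55] (Q0);
\draw[->] (R) to[bend right=70] (Q2);
\draw[->,very thick] (W1)--(A);
\draw[<->,very thick] (W2)--(A);
\draw[<->,very thick] (Q2) .. controls (3,-3.2) and (4.6,-2) .. (A);
\end{tikzpicture}
\caption{\small A gate of type $h$ in a valid configuration, without wires, funnels and pins. Thin edges are fixed. Switch $W_2$ is off, so $Q_2$ has to be joined to $A$.}
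\end{figure}

Whatever the configuration, only optional pairs can be hard to separate.

\begin{lem}\label{lemCross}
Every configuration is a directed ancestral graph with at most three parents per node, and each of its crossing pairs is optional.
\end{lem}
\begin{proof}
The bound on parents and the absence of directed cycles are clear from the construction. Pins, switches and the nodes $S,T,U_i,V_i$ have no parents. The only spouse of a funnel node is its pin, which has no children. The remaining nodes have the following proper ancestors.
\begin{center}
\begin{tabular}{ll}
$L_i$: & $L_{i-3},L_{i-6},\dots$\\
$A$: & $S$ and the switches that are on, in the same gate\\
$R$: & $T$ in the same gate, the ladder, some funnel nodes\\
$Q_j$: & $R$ in the same gate, and its ancestors\\
$Y_j$: & all $U_i$, some funnel nodes\\
$X_j$: & all $V_i$, the ladder, all gate nodes except switches that are off, some funnel nodes
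\end{tabular}
\end{center}
No node has a spouse in its own row, so the graph is ancestral.

Both nodes of a crossing pair have a parent, and both have a spouse with a child. Hence both are of a kind listed in the left column. The only spouse of $X_i$ with a child is $U_i$, so $X_i$ can cross only some $Y_j$. Likewise $Y_j$ can cross only some $X_i$.

A node that crosses $L_i$ has a spouse in the ladder, so it is some $L_j$. Then for some $d,d' \in \{-2,2\}$ both $j-i-d$ and $i-j-d'$ are at least $3$. Their sum is at most $4$, a contradiction.

This leaves pairs among the nodes $A$, $R$ and $Q_j$. Consider the spouses of $R$ or of a port. Only $S$ and the switches can be proper ancestors of a gate node, and that node is $A$ in the same gate. Among the spouses of $A$, only $T$ and $R$ can be, and they lead to $R$ or to a port in the same gate. So the pair is optional.
\end{proof}

\subsection{Proofs - Hiding the configuration}
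An omitted edge is imitated by a route through the ladder.

\begin{dfn}
A \textbf{channel} for an optional pair consists of two disjoint trees of fixed bidirected edges. Each tree contains one node of the pair (its \textit{end}) and an entire rail. All nodes other than the ends are \textit{inner}. The channels are
\[
\begin{array}{lll}
R \bi S \bi \text{rail } h & \text{with} & A \bi T \bi \text{rail } (1-h),\\
Q_j \bi W_i \bi R \bi S \bi \text{rail } h & \text{with} & A \bi T \bi \text{rail } (1-h), \quad j \in \{0,i\},\\
X_i \bi U_i \bi \text{rail } 0 & \text{with} & Y_j \bi V_j \bi \text{rail } 1 .
\end{array}
\]
A channel is \textbf{usable} if each inner node is an ancestor of one of the two ends.
\end{dfn}
Channels of the first and third kind are always usable. One of the second kind is usable iff its switch is on. So in a valid configuration every optional pair is joined or has a usable channel.

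\begin{lem}\label{lemHide}
If $\bfZ$ misses at least one key, then every valid configuration $\D$ has the same separations given $\bfZ$ as $\C$.
\end{lem}
\begin{proof}
Let $\D^+$ arise from $\D$ by joining all optional pairs. Let $K \notin \bfZ$ be a key, with child $K'$. For a pair that is not joined in $\D$, take a usable channel. The edge $K \to K'$ links its two trees, and so gives a path between the ends. This path has arrowheads at both ends, and its only noncollider is $K$.

By Lemma \ref{lemBridge}, $\D$ has an open walk between the ends with arrowheads at both. Substituting such walks for the added edges turns any open walk of $\D^+$ into an open walk of $\D$. Conversely, open walks of $\D$ are open in $\D^+$. So the two graphs have the same separations given $\bfZ$.

In $\D^+$ the nodes $R,Q_0,Q_1,Q_2$ of each gate are spouses of $A$. By Lemma \ref{lemSwitch} we can turn the switches on, one at a time, without changing any separation. The result is $\C$.
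\end{proof}

The configuration can be hidden from the marginal distributions as well. The ends of a channel will agree on a random value that is invisible unless all keys are observed, and use it in place of a latent common cause. The masking of messages along a tree is borrowed from \citet{Chaum88}.

\begin{lem}\label{lemMarg}
A randomized polynomial-time procedure specifies distributions $p_\D$, one for each valid configuration $\D$, with the following properties.
\begin{enumerate}
\item[(1)] The distribution $p_\D$ is generated by the causal DAG obtained from $\D$ by replacing each bidirected edge with a latent common parent.
\item[(2)] On each set of nodes that misses a key, the marginal of $p_\D$ does not depend on $\D$. It has an explicit description that is computable in polynomial time.
\item[(3)] With probability at least $1/2$, every $p_\D$ is faithful to its graph $\D$.
\end{enumerate}
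\end{lem}
\begin{proof}
The value of a node will consist of a Gaussian coordinate and a list of bit strings.

\medskip\noindent\textit{Step 1: one Gaussian model for all configurations.}\\
Take the linear model $G_X = \sum_{P \in Pa(X)} \beta_{PX} G_P + e_X$ on $\C$, with centred Gaussian errors that are correlated only along bidirected edges. Let $\theta$ list the coefficients, error covariances and error variances. Put $\delta = 1/N$. Draw the entries of $\theta$ independently and uniformly from grids of $2^{N^3}$ equally spaced points, in $[1,1+\delta^3]$ for variances and in $[0,\delta^3]$ otherwise.

A switch has no parents, so $G_W = e_W$. For each switch that is off in $\D$, move the term $\beta_{WA} e_W$ into the error of $A$. The same vector $G$ then satisfies a linear model on $\D^+$, with some error covariance $\Omega$. Conversely, every nonsingular linear Gaussian model on $\D^+$ arises in this way from some real vector $\theta$: regress the error of each $A$ on the switches of its gate that are off.

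For each bidirected edge $f$ of $\D^+$, let the vector $c_f$ have entry $\delta$ at one end of $f$, entry $\Omega_f/\delta$ at the other, and zeros elsewhere. Since $|\Omega_f| \le \delta^2$, the matrix $\Omega - \sum_f c_f c_f^{\top}$ is diagonal with entries at least $1 - N\delta^2 > 0$. We may therefore write the errors as $\sum_f c_f \lambda_f + \eta$. Here the $\lambda_f$ are standard Gaussian, $\eta$ is private Gaussian noise, and all these terms are independent.

\medskip\noindent\textit{Step 2: a shared value for each channel.}\\
A \textit{pad} is a uniformly random infinite bit string, and sums of strings are bitwise modulo $2$. The following is done independently for every channel, usable or not. Each tree edge gets a pad, held by the latent variable of that edge. Each key draws a private pad, its \textit{secret}. The \textit{message} of an inner node is the sum of the pads on its tree edges, its own secret if it is a key, and the secret of its parent if that is a key.

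Root each tree at its end. Given the secrets, the messages determine the edge pads from the leaves upward, and this correspondence is a bijection. Hence the messages and secrets together are independent pads.

Let $X,Y$ be the ends, let $a_X,a_Y$ be the pads on their tree edges, and let $s$ be the sum of all secrets. Each secret enters exactly one message in each tree. So the messages in the two trees sum to $a_X \oplus s$ and $a_Y \oplus s$, respectively. If the channel is usable, split its inner nodes into a set of ancestors of $X$ and a set of ancestors of $Y$, with message sums $b_X$ and $b_Y$. Then $b_X \oplus b_Y = a_X \oplus a_Y$, and we define
\[
\kappa = a_X \oplus b_X = a_Y \oplus b_Y .
\]
Note that $\kappa$ is the sum of all secrets and some of the messages.

\medskip\noindent\textit{Step 3: the causal model and its marginals.}\\
The value of a node $X$ consists of $G_X$, its own secrets and messages, and copies of the messages of its ancestors along fixed edges. Each end of a usable channel can then compute $\kappa$ from its observed and latent parents.

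If $f$ is an edge of $\D$, let $\lambda_f$ be part of the latent variable of $f$. Otherwise choose a usable channel for $f$, read its $\kappa$ as a number in $[0,1]$, and let $\lambda_f$ be the corresponding standard Gaussian quantile. This defines $p_\D$ and proves (1).

Suppose that a key $K$ is left out. Each $\kappa$ contains a separate secret of $K$ as a summand. The values $\kappa$, and hence $G$, are therefore independent of all messages and all other secrets. The marginal is the product of a Gaussian with the covariance given by $\theta$ and a fixed pattern of copies of independent pads. This proves (2).

\medskip\noindent\textit{Step 4: faithfulness.}\\
The DAG in (1) has the same separations among observed nodes as $\D$ \citep[\S6]{RS02}. So every separation of $\D$ is an independence of $p_\D$.

Now let $X$ and $Y$ be m-connected given $\bfZ$ in $\D$. Condition on the messages and secrets that occur in the values of $\bfZ$. Each $\kappa$ then either becomes constant or remains an independent pad, and which case occurs does not depend on the observed strings. So $G$ is conditionally Gaussian. Its covariance $\Sigma$ is obtained by subtracting $c_f c_f^{\top}$ from $\Omega$ for certain pairs $f$ that are not joined in $\D$. If the minor of $\Sigma$ with rows $\{X\} \cup \bfZ$ and columns $\{Y\} \cup \bfZ$ is nonzero, then $X$ and $Y$ are dependent given $\bfZ$.

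This minor is a polynomial in $\theta$ of degree at most $3N^2$. To see that it is not identically zero, restrict to real $\theta$ with $\Omega_f = 0$ for all pairs $f$ that are not joined. The subtracted terms are then constant diagonal matrices. By Step 1, every covariance matrix of a nonsingular linear Gaussian model on $\D$ occurs as $\Sigma$. Some of these are faithful to $\D$ \citep[Theorem 3.2, applied to the DAG in (1)]{SGS00}.

There are at most $2^{N^2}$ configurations and $4^N$ tests. By the zero bound of \citet{Schwartz80}, the probability that any of the minors vanishes is at most $3N^2\, 2^{N^2+2N-N^3} < 1/2$.
\end{proof}

\subsection{Proofs - Recovering a solution}
Low-order tests cannot tell valid configurations apart, but they exclude every other graph.

\begin{lem}\label{lemRigid}
Let $\M'$ be a MAG, possibly with undirected edges, that is $4$-equivalent to $\C$. Making all marks at pins arrowheads turns $\M'$ into a valid configuration with the same separations.
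\end{lem}
\begin{proof}
\textit{Step 1: no other adjacencies.}\\
By Lemmas \ref{lemCross} and \ref{lemSep}(1), each nonadjacent pair of $\C$ is separated by at most three nodes. It is therefore nonadjacent in $\M'$.

\medskip\noindent\textit{Step 2: guards.}\\
Let $X$ be neither a pin nor a switch, and let $Y$ be adjacent to $X$ in $\C$. We claim that there is a \textit{guard}: a node $P \ne Y$ that is not adjacent to $Y$ in $\C$ and has a fixed edge with an arrowhead at $X$.

If $X$ has a pin other than $Y$, take that pin. If $Y$ is the only pin of $X$, take any other node with a fixed edge into $X$; by construction there is one. Otherwise $X = L_i$ with $i \ge 3$. If $Y$ is outside the ladder, then $X$ is its only neighbour in the ladder, and we take $L_{i-2}$. If $Y$ is in the ladder, note that at least two ladder nodes have an edge into $X$. One of them differs from $Y$. It is a guard because the ladder has no triangles: no three numbers from $\{\pm 2,\pm 3\}$ sum to zero.

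\medskip\noindent\textit{Step 3: the marks.}\\
For $X,Y,P$ as above, let $\bfZ$ be a minimal separating set for $P$ and $Y$ in $\C$, with $|\bfZ| \le 3$. It is also one in $\M'$.

Suppose that the edge between $X$ and $Y$ in $\C$ has an arrowhead at $X$. Then $X$ is a collider on $\langle P,X,Y \rangle$. So $X \notin \bfZ$, and $\bfZ \cup \{X\}$ does not separate $P$ and $Y$. This test has order at most four, so Lemma \ref{lemRules}(1) gives $X \notin Ant(Y)$ in $\M'$.

Suppose instead that the edge is $X \to Y$. Then $X \in \bfZ$, so $X \in Ant(\{P,Y\})$ in $\M'$ by Lemma \ref{lemRules}(2). The previous case, applied to the edge between $X$ and $P$, excludes $X \in Ant(P)$. Hence $X \in Ant(Y)$ in $\M'$.

Finally consider a switch $W_i$. The ports $Q_0$ and $Q_i$ carry different symbols and so are nonadjacent. By Lemmas \ref{lemCross} and \ref{lemSep}(1), $\{R\}$ separates them in $\C$, whereas $\{R,W_i\}$ does not. Hence $W_i \notin Ant(\{Q_0,Q_i,R\})$ in $\M'$.

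Thus each edge of $\M'$ has the same marks as in $\C$, except possibly at a pin or at the switch end of a switch edge. In particular no edge is undirected. A pin is not an inner node of any path and has no parent, so making its mark an arrowhead changes no separation. After this change $\M'$ is a subgraph of a configuration.

\medskip\noindent\textit{Step 4: no required edge is missing.}\\
The ends of a fixed edge or a switch edge cross in no configuration, by Lemma \ref{lemCross}. So they do not cross in $\M'$. If the edge were missing, Lemma \ref{lemSep}(1) would separate them in $\M'$ by at most three nodes, although they are adjacent in $\C$. Hence $\M'$ is a configuration.

If a port is not adjacent to a switch that is on, then it has no spouse among the proper ancestors of $A$. It does not cross $A$, so by the same argument it is joined to $A$. Hence $\M'$ is valid.
\end{proof}

It remains to find out which valid configurations are both maximal and sparse.

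\begin{dfn}
The \textbf{live} nodes of a configuration are the ladder nodes, all $U_i$ and $V_i$, and all gate nodes except switches that are off. The configuration is \textbf{shorted} if a bidirected path of live nodes links the two rails.
\end{dfn}

\begin{lem}\label{lemShort}
The following hold in any configuration.
\begin{enumerate}
\item[(1)] An alarm pair that is not joined is separable iff the configuration is not shorted.
\item[(2)] If no pair $\{A,R\}$ is joined, then every nonadjacent pair other than an alarm pair is separable.
\end{enumerate}
\end{lem}
\begin{proof}
Neither node of an optional pair is an ancestor of the other, so Lemma \ref{lemSep}(2) applies to these pairs.

(1) Besides $X_i$ and $Y_j$, the set $An(\{X_i,Y_j\})$ consists of the live nodes and some funnel nodes. Within this set the funnel nodes have no spouses, the only spouse of $X_i$ is $U_i$, and the only spouse of $Y_j$ is $V_j$. Since $U_i$ and $V_j$ are attached to opposite rails, a bidirected path links the pair within this set iff the configuration is shorted.

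(2) Pairs that are not optional are covered by Lemmas \ref{lemCross} and \ref{lemSep}(1). Let $B$ be the node $R$ or a port of some gate, and suppose that $B$ is not joined to $A$. Within $An(\{A,B\})$, the set formed by $A$, $T$ and rail $1-h$ is closed under taking spouses. It does not contain $B$.
\end{proof}

For a solution $\sigma$ of $\E$, define a configuration $\M_\sigma$ as follows. In a gate of type $h$, switch $W_i$ is on iff $\sigma(z_i) = h$, and port $Q_j$ is joined to $A$ iff $\sigma(z_j) \ne h$. No other optional pair is joined.

\begin{lem}\label{lemSol}
Solutions correspond to configurations as follows.
\begin{enumerate}
\item[(1)] Each $\M_\sigma$ is valid and is a MAG. Its nodes $X_i$ have degree $k$, and its other nodes have degree at most $9$.
\item[(2)] A valid configuration that is not shorted equals some $\M_\sigma$, apart from edges on alarm pairs. The solution $\sigma$ can be read from its skeleton.
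\end{enumerate}
\end{lem}
\begin{proof}
Give rail $b$ the colour $b$, each $U_i$ colour $0$, and each $V_i$ colour $1$. In a gate of type $h$, give colour $h$ to $S$, $R$ and the switches that are on, and colour $1-h$ to $T$ and $A$. Each of these nodes has a bidirected path of live nodes to the rail of its colour. The only live nodes not yet coloured are the ports.

(1) Colour each port by the value of its symbol under $\sigma$. As $\sigma$ satisfies the equation of the gate, a port has colour $h$ iff it is adjacent to a switch that is on. The other ports are joined to $A$, so $\M_\sigma$ is valid. Every bidirected edge between live nodes has ends of equal colour, so $\M_\sigma$ is not shorted. By Lemma \ref{lemShort} it is maximal.

The nodes $A$ and $R$ are each adjacent to $S$, $T$, two switches, at most three ports, a funnel node and a pin. Ports have degree at most $8$. All remaining nodes other than the $X_i$ have degree at most $5$.

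(2) By validity, each port has a bidirected path of live nodes to some rail. Since the configuration is not shorted, this rail is unique, and we use it to colour the port. The wires give equal colours to ports with the same symbol, and the correct colours to the constants. This defines an assignment $\sigma$.

In a gate of type $h$, a port adjacent to a switch that is on has colour $h$, and a port joined to $A$ has colour $1-h$. Exactly one of these two cases holds for each port. Hence $W_i$ is on iff $\sigma(z_i) = h$, and $\sigma(z_0) = h$ iff some switch is on. So $\sigma$ is a solution, and the adjacencies between the ports and $A$ display its values. The nodes $A$ and $R$ have different colours and so are not joined.
\end{proof}

\subsection{Proofs - Establishing the complexity}\label{secMain}
These pieces combine into the main result.

\begin{thm}\label{thmMain}
Fix $k \ge 9$ and a rational number $0 < \varepsilon < 1$.
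\begin{enumerate}
\item[(1)] Unless $\mathrm{P} = \mathrm{NP}$, no polynomial-time algorithm solves \task{} with tests of order at most $N - N^{\varepsilon}$.
\item[(2)] Unless $\mathrm{RP} = \mathrm{NP}$, this remains true with both of the following concessions. First, every MAG of degree at most $k$ that is $4$-equivalent to $\M$ is promised to be Markov equivalent to $\M$. Second, the algorithm may request an explicit description of the marginal on any set of at most $N - N^{\varepsilon}$ variables. In this setting it is equally hard to decide whether one given node is an ancestor of another throughout the equivalence class of $\M$.
\item[(3)] Put $c = \varepsilon/(k+45)$. Unless $\mathrm{P} = \mathrm{NP}$, no polynomial-time algorithm with tests of order at most $(1-\varepsilon)N$ finds, on all sufficiently large instances, a $4$-equivalent MAG that has degree below $cN$ or fewer than $c^2N^2$ edges.
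\item[(4)] Under the Exponential Time Hypothesis there is a $\gamma > 0$ such that no algorithm solves \task{} in time $O(2^{\gamma N})$ with at most $\gamma N$ tests of order above $(1-\varepsilon)N$.
\end{enumerate}
All four statements hold already for models without selection bias.
\end{thm}
\begin{proof}
Turn a 3-SAT formula into a system $\E$ by Lemma \ref{lemSat}, and put $\ell = \max(g,12)$. For (1) and (2) let $N = ((k+44)\ell)^{\lceil 1/\varepsilon \rceil}$. For (3) and (4) let $N = \lceil (k+44)\ell/\varepsilon \rceil$. Determine $m$ from \eqref{eqN}. Then
\[
m - 3 > N - (k+40)\ell \ge 4\ell .
\]
So $m > 2(g+\ell)$, and every set within the stated size limit misses a key.

Run the algorithm for its allotted time, and answer its tests by m-separation in $\C$. This takes polynomial time per test and needs no knowledge of a solution. If $\E$ has a solution $\sigma$, then $\M_\sigma$ is a MAG of degree $k$ without undirected edges, by Lemma \ref{lemSol}(1). By Lemma \ref{lemHide} our answers are correct for $\M_\sigma$, and $\M_\sigma$ is $4$-equivalent to $\C$. The algorithm therefore faces a legitimate instance. By Lemma \ref{lemRigid}, its output has the skeleton of a valid configuration $\D$ that is maximal.

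(1) Each $X_i$ already has $k$ fixed edges, so no alarm pair is joined in $\D$. By Lemma \ref{lemShort}(1), $\D$ is not shorted, and Lemma \ref{lemSol}(2) yields a solution of $\E$. We accept iff the assignment read from the output satisfies $\E$. This decides satisfiability.

(2) Suppose that the solution $\sigma$ is unique. The argument for (1) shows that every $4$-equivalent MAG of degree at most $k$ equals $\M_\sigma$ up to the marks at pins. So the promise holds. Requests for marginals are answered by Lemma \ref{lemMarg}. With probability at least $1/2$, all answers belong to one distribution that is faithful to $\M_\sigma$, and we recover $\sigma$. We also recover it by asking, for each switch, whether it is an ancestor of its node $A$.

A randomized polynomial-time algorithm that finds the solution of every uniquely satisfiable formula implies $\mathrm{RP} = \mathrm{NP}$ \citep{VV86}. Clauses of at most three literals suffice, since the standard conversion preserves the number of solutions.

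(3) Here $cN \le \ell$. Either bound on the output forces some alarm pair not to be joined. So $\D$ is not shorted, and we finish as in (1).

(4) Here $N$ is linear in the number of variables and clauses. Try all sequences of answers to the at most $\gamma N$ tests of higher order. If $\sigma$ exists, one sequence is correct for $\M_\sigma$, and that run yields a solution. The total time is $2^{2\gamma N}N^{O(1)}$. For small $\gamma$ this contradicts the hypothesis, which by the sparsification lemma requires time exponential in the number of variables and clauses \citep{IPZ01}.
\end{proof}

The same proof applies to overlapping data sets, as studied by \citet{TT15}. Take seven data sets, each of which records all variables except a different key. Every test of order at most four is available in one of them, yet none contains all keys. So \task{} is NP-hard from seven data sets that each miss a single variable.

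One might give up the search for a sparse model and ask only which edges the tests establish. This is intractable too, with no degree bound on the competing graphs.

\begin{thm}\label{thmEdge}
Fix $r \ge 4$. Given a MAG $\M$ of degree at most $9$ and one of its edges $X \bi Y$, it is coNP-complete to decide whether every MAG that is $r$-equivalent to $\M$ contains this edge.
\end{thm}
\begin{proof}
An $r$-equivalent MAG without the edge can be verified in polynomial time, so the problem is in coNP.

For hardness, use the construction with $k = 8$, $\ell = 1$ and $m = 2g + r + 4$. Let $\M$ have all switches on, and let $\{X_1,Y_1\}$ be its only joined pair. It is valid, has degree at most $9$, and is maximal by Lemma \ref{lemShort}(2). There are more than $r$ keys, so by Lemma \ref{lemHide} all valid configurations are $r$-equivalent.

If $\E$ has a solution $\sigma$, then $\M_\sigma$ lacks the edge $X_1 \bi Y_1$. If it has none, then by Lemmas \ref{lemRigid} and \ref{lemSol}(2) every $r$-equivalent MAG is a shorted configuration, up to the marks at pins. By Lemma \ref{lemShort}(1) it contains the edge.
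\end{proof}

Finally, the hierarchy of FCI+ shows that $N - N^{\varepsilon}$ is the right threshold.

\begin{thm}\label{thmUpper}
Fix $k$. If $t \ge 2$ and $N - t \ge \max(2k,4)$, then \task{} can be solved in time $N^{O(t^3)}$ with tests of order at most $N-t$.
\end{thm}
\begin{proof}
Put $r = N-t$. Call a nonadjacent pair \textit{hard} if no set of at most $r$ nodes separates it. A hard pair is a \textit{D}-sep link, because $r \ge 2k$. By Lemma \ref{lemRules}(2), fewer than $t$ nodes lie outside its anterior set.

Apply Lemma \ref{lemHie}(1) to the hard pairs that contain a given node. For all but one of these pairs, the second node lies outside the anterior set of the remaining pair. So each node is in at most $t$ hard pairs. Now apply the lemma to all hard pairs. All but one of them meet a set of fewer than $t$ nodes, so there are at most $t^2$ in total. We can therefore enumerate all $N^{O(t^3)}$ guesses for the hard pairs and for one minimal separating set of each.

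For each guess, test all other pairs given all sets of size at most $2k$ and all sets of size exactly $r$. There are $N^{O(t)}$ such tests. Whenever a pair is first separated, reduce the set to a minimal one by deleting nodes one at a time \citep{TPP98,CMH14}, and store it.

Suppose that the guess is correct. Each nonadjacent pair that still has no stored set is a \textit{D}-sep link and is not hard. It has fewer than $r$ anterior nodes besides its own two. Otherwise, by Lemma \ref{lemRules}, a minimal separating set of size at most $r$ could be extended by anterior nodes to one of size exactly $r$, which we would have found.

For each pair without a stored set, form the hierarchy starting from the pair and each choice of at most $2k$ further nodes. Test it if the order is at most $r$, store a minimal set on success, and repeat until nothing changes. By Lemma \ref{lemHie}, as long as nonadjacent pairs remain, some choice separates one of them. By Lemma \ref{lemRules}(2) that hierarchy is anterior to the pair, so its test is allowed.

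The correct guess thus yields a minimal separating set for every nonadjacent pair. From these the PAG, and a MAG in its class, follow in polynomial time \citep{Zhang08,CMH14}. Abandon any guess for which this computation fails or overruns. Return the skeleton of the first MAG of degree at most $k$ that agrees with all tests of order at most four.
\end{proof}

For $t = N^{o(1)}$ the running time is $2^{N^{o(1)}}$, so the task is then not NP-hard unless all of NP can be solved in subexponential time.

Note that Theorems \ref{thmMain} and \ref{thmEdge} are worst-case results, and that the constants $9$ and $4$ have not been optimized. They leave the soundness of RFCI and anytime FCI intact, but show that their output cannot in general be pruned efficiently to a sparse model. The statement about marginals needs non-Gaussian distributions, since pairwise marginals determine a Gaussian and would allow FCI+ to be run in full.

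\end{document}
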